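# Nearly First-Order Convergence of Upwind Feedback Controls across Shocks for Uniformly Convex Hamilton–Jacobi–Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the feedback control computed by the explicit upwind scheme for periodic Hamilton–Jacobi–Bellman equations in any dimension. The system is control-affine and fully actuated, the running cost is uniformly convex in the control, the control constraint is inactive, and the mesh satisfies a CFL condition. Nothing is assumed about the singular set of the value function. For data of class $C^{2,\theta}$ and mesh width $h$, the one-sided difference quotients and every selection of discrete controls converge in $L^1$ of space and time. The rate is $h^{(1+\theta)/2}$ if $0<\theta<1$ and $h|\log h|$ if $\theta=1$. These rates, including the logarithm, are optimal on bounded sets of data. At each fixed time the $L^1$ error is $O((h|\log h|)^{(1+\theta)/(2+\theta)})$, and this exponent is optimal in the same sense. The same bounds follow for the one-dimensional Godunov scheme with a uniformly convex $C^{2,\theta}$ flux and periodic $C^{1,\theta}$ initial data, however many shocks form.

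## 1 Introduction

The value function of a deterministic control problem solves a Hamilton–Jacobi–Bellman (HJB) equation, and the optimal feedback is a function of its gradient [2]. The upwind finite-difference scheme, which is the dynamic programming equation of a controlled Markov chain [12], approximates both objects. Even for smooth data the gradient develops discontinuities, which we call shocks. The classical half-order estimate for the value function [5] therefore does not settle the accuracy of the feedback.

Inoue, Hamamuki, Ito, Kashiwabara, Saito, and Yoshida [11] addressed this problem on the circle. For $C^2$ data they proved that the difference quotients converge in $L^1$ of space and time. When the continuous minimizer is unique, they deduced almost-everywhere convergence of the controls along a subsequence. These two results carry no rate, although the control error in their smooth example approaches first order, and higher dimensions are left open. We determine the rate in every dimension for fully actuated control-affine systems with a uniformly convex control cost and an inactive control constraint.

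Our first contribution is an upper bound that holds across shocks. Earlier results are local, qualitative, or limited to order one half. Dupuis and Szpiro [6] proved convergence of the feedback on regions where the value function is smooth. Expansions on such regions are given in [20] and, for small noise, in [9]. Soga [19] used random walks to prove convergence of Lax–Friedrichs gradients. For semiconcave approximations, Lin and Tadmor [15] and Basti and Camilli [1] obtained first-order $L^1$ estimates for the value, from which interpolation gives order one half for the gradient. We prove that data of class $C^{2,\theta}$ give the space-time $L^1$ rate $h^{(1+\theta)/2}$ for $\theta<1$ and $h|\log h|$ for $\theta=1$. In our class of problems, one more derivative than in [11] thus suffices for nearly first-order convergence of the feedback.

To our knowledge, this is new even in one dimension, where the scheme is the Godunov scheme for a convex conservation law. The general $L^1$ rate there is one half [13], and it cannot be improved for data of bounded variation [17]. First order is known in a weaker norm [16] and for piecewise constant solutions with shocks [22]. Nearly first order is known for viscous approximations of piecewise smooth solutions [21]. Smooth data produce piecewise smooth solutions only generically [18], and we do not require this property.

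Our second contribution is that the estimates are sharp on bounded sets of data. The exponent $(1+\theta)/2$ cannot be raised, and the logarithm at $\theta=1$ cannot be removed. Integration in time is also essential: at a fixed time, the optimal exponent is $(1+\theta)/(2+\theta)$.

The main idea is that the position and the costate of the optimal Markov chain solve the Hamiltonian system of the continuous problem, up to martingales and a small defect. Pairing this system with the Jacobi fields of an optimal trajectory bounds the gradient error, *multiplied by the Jacobian matrix of the characteristic flow*, by a superlinear power of the fluctuations of the chain. That matrix degenerates where shocks are born. Its determinant, however, is the weight that appears when the error is integrated in characteristic coordinates, so the two degeneracies cancel.

Section 2 describes the problem and the scheme. Section 3 states the results, and Section 4 proves the upper bounds. Section 5 treats the lower bounds and the Godunov scheme, and Section 6 concludes.

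**Notation.** Let $\Omega=(\mathbb R/2\mathbb Z)^d$. Functions on $\Omega$ are regarded as periodic functions on $\mathbb R^d$. The class $C^{2,\theta}$ consists of functions with $\theta$-Hölder second derivatives. We write $e_i$ for the coordinate vectors, $|q|_1=\sum_i|q_i|$, $s^+=\max\{s,0\}$, and $s^-=\min\{s,0\}$. For a random variable, $\|\cdot\|_k$ is its $L^k$ norm. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on $d,T,\theta$, on $f,g,F_0$ below, and on an upper bound for $\|v_T\|_{C^{2,\theta}}$. They do not depend on the mesh or on the selection of minimizers.

## 2 Problem Formulation and Numerical Scheme

### 2.1 HJB Equation

We minimize $\int_t^Tg(X,a)\,ds+v_T(X(T))$ over controls $a\in L^2(t,T;\mathbb R^d)$, subject to
$$
\dot X=f(X,a):=b(X)+\sigma(X)a,\qquad X(t)=x .
$$

**Assumption 1** (Full actuation and uniform convexity). There are $\theta\in(0,1]$ and $\kappa>0$ such that:

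1. The functions $b:\Omega\to\mathbb R^d$, $\sigma:\Omega\to\mathbb R^{d\times d}$, and $v_T:\Omega\to\mathbb R$ are of class $C^{2,\theta}$, and $\sigma(x)$ is invertible for every $x$.
2. The function $g:\Omega\times\mathbb R^d\to\mathbb R$ is locally $C^{2,\theta}$, with $\kappa I\le\nabla_a^2g\le\kappa^{-1}I$ and $|\nabla_xg|\le\kappa^{-1}(1+|a|^2)$.

Using the velocity $q=f(x,a)$ as the control, set
$$
L(x,q)=g\bigl(x,\sigma(x)^{-1}(q-b(x))\bigr),\qquad H(x,p)=\min_{q\in\mathbb R^d}\{q\cdot p+L(x,q)\}.
$$
The minimizer is $q=H_p(x,p)$. It is characterized by $p=-L_q(x,q)$, and it satisfies $H_x(x,p)=L_x(x,q)$. The corresponding control is $a^*(x,p)=\sigma(x)^{-1}(H_p(x,p)-b(x))$. The value function is
$$
v(x,t)=\min_{Y(t)=x}I_t(Y),\qquad I_t(Y)=\int_t^TL(Y,\dot Y)\,ds+v_T(Y(T)),
$$
where $Y$ ranges over $H^1$ paths. It is the viscosity solution of $\partial_tv+H(x,\nabla v)=0$ with $v(\cdot,T)=v_T$. We allow $t\in[-1,T]$ in this definition, so that $t=0$ plays no special role.

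For $y\in\mathbb R^d$, let $(\gamma_y,p_y)$ be the characteristic
$$
\dot\gamma=H_p(\gamma,p),\quad \dot p=-H_x(\gamma,p),\qquad \gamma(T)=y,\quad p(T)=\nabla v_T(y). \tag{1}
$$
Since $H$ is conserved and $H\le C-c|p|^2$, the functions $p_y$ and $\dot\gamma_y$ are uniformly bounded. Every optimal path is one of the curves $\gamma_y$; see Appendix A. The set of pairs $(y,t)$ for which $\gamma_y$ is optimal on $[t,T]$ is closed. By dynamic programming it has the form $\{\tau(y)\le t\le T\}$, with $\tau(y)\ge-1$. Define
$$
J(y,t)=\nabla_y\gamma_y(t),\qquad Z(y,t)=\nabla_yp_y(t),
$$
$$
\mu(y,t)=t-\tau(y),\qquad \lambda(y,t)=\min_{|w|=1}|J(y,t)w| .
$$
Thus $\mu$ is the time by which the trajectory can be extended backward without losing optimality, and $\lambda$ measures the distance from focusing.

### 2.2 Upwind Finite-Difference Scheme

Let $h=2/N_x$, $\Delta t=T/N$, $t_n=n\Delta t$, and $\alpha=\Delta t/h$. For a function $W$ on $h\mathbb Z^d$, put $D_i^\pm W(x)=\pm(W(x\pm he_i)-W(x))/h$ and
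$$
\widehat H[W](x,q)=\sum_{i=1}^d\bigl(q_i^+D_i^+W(x)+q_i^-D_i^-W(x)\bigr)+L(x,q).
$$
Let $E\subset\mathbb R^d$ be a nonempty compact control set. The $d$-dimensional form of the scheme in [11] is
$$
\begin{aligned}
&V^N=v_T,\qquad A^n(x)\in\operatorname*{argmin}_{a\in E}\widehat H[V^n](x,f(x,a)),\\
&V^{n}(x)=V^{n+1}(x)+\Delta t\,\widehat H[V^{n+1}]\bigl(x,f(x,A^{n+1}(x))\bigr).
\end{aligned}\tag{2}
$$
The minimizers are selected arbitrarily. We fix $F_0>0$ with $|f|_1\le F_0$ on $\Omega\times E$.

**Assumption 2** (CFL condition and inactive constraint).

1. $\alpha F_0\le1$.
2. The optimal controls of Section 2.1 with initial time in $[0,T]$ take values in $E$.
3. At every node and time level, the minimum over $E$ in (2) equals the minimum over $\mathbb R^d$.

By the second condition, $v$ is also the value function for $E$-valued controls on $[0,T]$. The last two conditions hold for every sufficiently large control set.

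**Proposition 1.** *Under Assumption 1 there is $R_*>0$, independent of $E$ and of the mesh, such that Assumption 2 holds whenever $E\supset\{|a|\le R_*\}$ and $\alpha F_0\le1$.*

The proof is in Appendix B. Under Assumption 2,
$$
V^n(x)\le V^{n+1}(x)+\Delta t\,\widehat H[V^{n+1}](x,q)\qquad\text{for all }q\in\mathbb R^d, \tag{3}
$$
with equality for $q=Q^n(x):=f(x,A^{n+1}(x))$.

The *optimal chain* $(X_j)_{j\ge n}$ starts from a given node at level $n$. With $Q_j=Q^j(X_j)$, it moves by $\operatorname{sgn}(Q_{j,i})he_i$ with probability $\alpha|Q_{j,i}|$ for each $i$, and otherwise stays in place. Write $\mathbb E_j$ for the expectation conditional on its history up to level $j$. Then
$$
V^j(X_j)=\Delta t\,L(X_j,Q_j)+\mathbb E_jV^{j+1}(X_{j+1}),\qquad X_{j+1}=X_j+\Delta t\,Q_j+M_j, \tag{4}
$$
where $\mathbb E_jM_j=0$, $|M_j|\le2h$, and $\mathbb E_j|M_j|^2\le F_0h\Delta t$.

## 3 Convergence Results

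We extend $D^\pm V^n=(D_i^\pm V^n)_i$ and $A^n$ to functions $D^\pm V_h$ and $A_h$ that are constant on the cells centered at the nodes and on the intervals $[t_n,t_{n+1})$. At $t=T$ we use level $N$. Wherever $v(\cdot,t)$ is differentiable, set
$$
\mathcal E_h=|D^+V_h-\nabla v|+|D^-V_h-\nabla v|+|A_h-a^*(x,\nabla v)| .
$$
We abbreviate
$$
K=h|\log h|,\qquad 
\mathcal R_\theta(h)=\begin{cases}h^{(1+\theta)/2},&0<\theta<1,\\ h|\log h|,&\theta=1.\end{cases}
$$
All statements concern $h\le h_0$, where $h_0>0$ is a small constant.

**Theorem 1.** *Under Assumptions 1 and 2, for every selection of the discrete minimizers,*
$$
\int_0^T\!\!\int_\Omega\mathcal E_h\,dx\,dt\le C\,\mathcal R_\theta(h), \tag{5}
$$
$$
\sup_{0\le t\le T}\int_\Omega\mathcal E_h(x,t)\,dx\le C\,(h|\log h|)^{\frac{1+\theta}{2+\theta}}. \tag{6}
$$

No lower bound on $\Delta t/h$ is needed. Components of the optimal velocity may vanish or change sign on arbitrary sets, although the numerical Hamiltonian is generally not smooth there.

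**Theorem 2.** *Let $d=T=1$, $f(x,a)=a$, $g(x,a)=\frac12(a-1)^2$, $E=[0,2]$, and $\Delta t=h/2$. For each $\theta\in(0,1]$ there is a set $\mathcal B$ of smooth terminal costs, bounded in $C^{2,\theta}(\Omega)$, for which Assumptions 1 and 2 hold and*
$$
\sup_{v_T\in\mathcal B}\|A_h-a^*(\cdot,\partial_xv)\|_{L^1(\Omega\times(0,1))}\ge c\,\mathcal R_\theta(h),
$$
$$
\sup_{v_T\in\mathcal B}\|A_h(\cdot,0)-a^*(\cdot,\partial_xv(\cdot,0))\|_{L^1(\Omega)}\ge c\,h^{\frac{1+\theta}{2+\theta}} .
$$

Hence (5) is optimal, and (6) is optimal up to its logarithm, among estimates that are uniform on bounded sets of data. The terminal cost realizing each lower bound depends on $h$.

Theorem 1 follows from a pointwise estimate with explicit dependence on the geometry.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Let $t\in[0,T]$, $t>\tau(y)$, $\mu=\mu(y,t)$, $\lambda=\lambda(y,t)$, and $\rho=(K/\mu)^{1/2}$. Then $v(\cdot,t)$ is differentiable at $\gamma_y(t)$, and $\lambda\ge c\mu$. If $\mu\ge2K$, then*
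$$
\mathcal E_h(\gamma_y(t),t)\le C\min\left\{\rho,\ \frac1\lambda\left[\Bigl(\frac h\lambda\Bigr)^{\frac{1+\theta}2}+\Bigl(\frac{\rho^{1+\theta}}{\lambda}\Bigr)^{1+\theta}\right]\right\}. \tag{7}
$$

At every time, almost every point has $\mu>0$ by Lemma 2 below. At such a point (7) gives $\mathcal E_h=O(h^{(1+\theta)/2})$. For $C^{2,1}$ data the feedback therefore converges almost everywhere at first order, without a logarithm.

**Corollary 1.** *Let $d=1$, let $F$ be locally $C^{2,\theta}$ with $F''>0$, and let $u_0\in C^{1,\theta}(\Omega)$. Let $u$ be the entropy solution of $\partial_tu+\partial_xF(u)=0$ with $u(\cdot,0)=u_0$. Let $u_h$ be the piecewise constant Godunov approximation started from cell averages, with $\alpha\max|F'(u_0)|\le1$. Then (5) and (6) hold with $|u_h-u|$ in place of $\mathcal E_h$, with constants depending on $F$, $u_0$, $\theta$, and $T$.*

**Remark 1.** Several tools used below have earlier counterparts. Lemma 1 quantifies the classical fact that a minimizer has no corners or conjugate points in its interior [2]. Freezing a minimizer to obtain discrete semiconcavity is the argument used in [11]. Inequality (14) is a discrete analogue of the integral Hessian bounds of the adjoint method [7]. The bound $V\ge v-CK$, proved in passing in Lemma 5, corresponds to the vanishing-viscosity estimates of Chaintron and Daudin [3] and Cirant and Goffi [4]. The class $C^{2,1}$ also appears in the theorem of Li and Nirenberg [14] on the size of the singular set, which we do not use.

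## 4 Proofs of the Convergence Results

Section 4.1 concerns the continuous problem. Sections 4.2 and 4.3 show that the optimal chain nearly solves (1) and ends near the correct point. Section 4.4 proves Proposition 2, and Section 4.5 proves Theorem 1.

As verified in Appendix B, we may modify $L$ for large $|q|$ without changing $v$, the characteristics, (3), or (4). We therefore assume throughout this section that

- $L_x$, $\nabla^2L$, and $\nabla^2H$ are bounded;
- $\nabla^2H$ is globally $\theta$-Hölder continuous;
- $L_{qq}\ge cI$ and $H_{pp}\le-cI$.

We also use $\Delta t\le h/F_0$ without comment.

### 4.1 Geometry of the Optimal Trajectories

Translating a path $Y$ by a constant vector $z$ gives
$$
v(Y(t)+z,t)\le I_t(Y)+p^Y\!\cdot z+C|z|^2,\qquad p^Y:=\int_t^TL_x(Y,\dot Y)\,ds+\nabla v_T(Y(T)). \tag{8}
$$
Since $p^Y$ is bounded, $v(\cdot,t)$ is uniformly Lipschitz.

**Lemma 1** (Quadratic growth). *Let $\tau(y)<t\le T$, $x=\gamma_y(t)$, $p=p_y(t)$, and $\mu=\mu(y,t)$.*

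*(a) For all $z$, we have $-C|z|^2/\mu\le v(x+z,t)-v(x,t)-p\cdot z\le C|z|^2$.*

*(b) There are $C_1,c_1>0$ such that every path $Y$ on $[t,T]$ satisfies*
$$
I_t(Y)\ge\varphi(Y(t))+c_1\mu|Y(T)-y|^2,\qquad \varphi(z):=v(x,t)+p\cdot(z-x)-\frac{C_1}{\mu}|z-x|^2 .
$$

*(c) We have $\lambda(y,t)\ge c\mu$. Moreover, $\lambda(y,t)\asymp\lambda(y,t')+t-t'$ for $\tau(y)\le t'\le t$.*

*Proof.* (a) The upper bound is (8) for $Y=\gamma_y$. For the lower bound, add $(s-\tau(y))z/\mu$ to $\gamma_y(s)$ on $[\tau(y),t]$. By (1), the action on this interval changes by at most $-p\cdot z+C|z|^2/\mu$. Continue optimally from $(x+z,t)$, and use the optimality of $\gamma_y$ on $[\tau(y),T]$.

(b) Fix $z$. For small $c_1$, the functional $I_t(Y)-c_1\mu|Y(T)-y|^2$ is coercive on paths with $Y(t)=z$, so it suffices to treat a minimizer $Y$. By (8) and (a), for every $\zeta$,
$$
I_t(Y)\ge v(x,t)+p\cdot(z-x)-\frac C\mu|z-x|^2+(p-p^Y)\cdot\zeta-\frac C\mu|\zeta|^2 .
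$$
For the best $\zeta$, the last two terms equal $c\mu|p^Y-p|^2$.

The minimizer solves the differential equations in (1), and its costate at time $t$ is $p^Y-2c_1\mu(Y(T)-y)$. The Hamiltonian flow is Lipschitz, so
$$
|Y(T)-y|\le C\bigl(|z-x|+|p^Y-p|+2c_1\mu|Y(T)-y|\bigr).
$$
For small $c_1$ the last term is absorbed. Combining the two estimates proves (b).

(c) The first variation formula reads $\nabla_y[I_t(\gamma_y)]=J(y,t)^\top p_y(t)$. For $|w|=1$ and $\varepsilon\downarrow0$, it gives
$$
I_t(\gamma_{y+\varepsilon w})-v(x,t)-p\cdot(\gamma_{y+\varepsilon w}(t)-x)
=\int_0^\varepsilon(p_{y+sw}(t)-p)\cdot J(y+sw,t)w\,ds .
$$
The right-hand side is at most $C\varepsilon^2(|Jw|+o(1))$, where $J=J(y,t)$. Applying (b) to $\gamma_{y+\varepsilon w}$ yields $c_1\mu\le C|Jw|+C_1|Jw|^2/\mu$. Hence $|Jw|\ge c\mu$. The last assertion follows from $\lambda(y,t)\ge c(t-t')$ and the Lipschitz continuity of $\lambda$ in time. ∎

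**Lemma 2** (Volume of the nearly singular set). *For $t\in[0,T]$ and $0<\delta\le1$, the map $y\mapsto\gamma_y(t)$ is injective on $G=\{y\in\Omega:\mu(y,t)\ge\delta\}$. The complement of its image has measure at most $C\delta$.*

*Proof.* By Lemma 1(a), the point $\gamma_y(t)$ determines $p_y(t)$, and hence $y$.

On $(\tau(y),T]$ the matrix $\Gamma=ZJ^{-1}$ is well defined. It is symmetric, because $J^\top Z-Z^\top J$ is constant and vanishes at $T$. Since $H_{pp}\le-cI$,
$$
\dot\Gamma=-H_{xx}-H_{xp}\Gamma-\Gamma H_{px}-\Gamma H_{pp}\Gamma\ge-CI .
$$
Thus $\Gamma\le CI$, and $\partial_t\log\det J=\operatorname{tr}(H_{px}+H_{pp}\Gamma)\ge-C$. The map $y\mapsto\gamma_y(t-\delta)$ sends $G$ onto $\Omega$. By the area formula, the image of $G$ at time $t$ has measure
$$
\int_G\det J(y,t)\,dy\ge e^{-C\delta}\int_G\det J(y,t-\delta)\,dy\ge e^{-C\delta}|\Omega| .\qquad∎
$$

### 4.2 The Hamiltonian System along the Optimal Chain

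Define the discrete costate by $P^N=\nabla v_T$ and
$$
P^n(x)=\Delta t\,L_x(x,Q^n(x))+\mathbb E\bigl[P^{n+1}(X_{n+1})\mid X_n=x\bigr]. \tag{9}
$$
It is uniformly bounded. Using $q=Q^n(x)$ in (3) at the node $x+z$, backward induction gives
$$
V^n(x+z)\le V^n(x)+P^n(x)\cdot z+C_0|z|^2\qquad(x,z\in h\mathbb Z^d). \tag{10}
$$
In particular, at each level,
$$
\begin{aligned}
P_i(x+he_i)-C_0h&\le D_i^+V(x)\le P_i(x)+C_0h,\\
P_i(x)-C_0h&\le D_i^-V(x)\le P_i(x-he_i)+C_0h .
\end{aligned}\tag{11}
$$
The difference quotients are therefore bounded, and so is $\mathcal E_h$. We measure the concavity of $V^n$ by
$$
m_i^n=2C_0+1-\frac{D_i^+V^n-D_i^-V^n}{h},\qquad m^n=\sum_im_i^n .
$$
These quantities satisfy $1\le m_i^n\le C/h$.

**Lemma 3** (Costates at neighboring nodes). *At each level, for $x'=x\pm he_i$,*
$$
|D_i^\pm V(x)-P_i(x)|\lesssim h\,m_i(x),\qquad |P(x')-P(x)|\lesssim h\bigl(m(x)+m_i(x')\bigr).
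$$

*Proof.* The first bound follows from (11). Applying it at $x$ and $x'$ to the difference quotient between these two nodes bounds $|P_i(x')-P_i(x)|$.

Let $k\ne i$. Use (10) at $x'$ and then at $x$ to obtain
$$
V(x\pm he_k)\le V(x)\pm hP_k(x')+h|P_i(x')-P_i(x)|+Ch^2 .
$$
By the first bound, the left-hand side is at least $V(x)\pm hP_k(x)-Ch^2m_k(x)$. The two signs together bound $|P_k(x')-P_k(x)|$. ∎

For $Q=Q^n(x)$ and $x^i=x+\operatorname{sgn}(Q_i)he_i$, define the *defect*
$$
r^n(x)=h\,m^{n+1}(x)+\sum_i|Q_i|\omega_i,\qquad \omega_i=h\bigl(m_i^{n+1}(x)+m_i^{n+1}(x^i)\bigr).
$$
Along the chain we write $P_j=P^j(X_j)$ and $r_j=r^j(X_j)$. Note that $r_j\ge h$.

**Lemma 4** (Hamiltonian system with a small defect). *The optimal chain started at $X_n=z$ satisfies*
$$
\begin{aligned}
X_{j+1}&=X_j+\Delta t\,H_p(X_j,P_j)+M_j+O(\Delta t\,r_j),\\
P_{j+1}&=P_j-\Delta t\,H_x(X_j,P_j)+M_j'+O(\Delta t\,r_j),
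\end{aligned}\tag{12}
$$
*where $\mathbb E_jM_j'=0$. The sum $\bar r=\sum_{j=n}^{N-1}\Delta t\,r_j$ satisfies*
$$
\|\bar r\|_2\lesssim h\,m^n(z)^{1/2},\qquad \|\bar r\|_4\lesssim h^{1/2}. \tag{13}
$$

*Proof.* Fix a level $j$ and a node $x$. Put $Q=Q^j(x)$ and $r=r^j(x)$. Quantities without a level index are taken at level $j+1$.

*Step 1: The system.* Let $\Pi=-L_q(x,Q)$, so that $Q=H_p(x,\Pi)$ and $L_x(x,Q)=H_x(x,\Pi)$. Minimality of $Q$ in the $i$th variable shows that $\Pi_i$ lies between $D_i^+V(x)$ and $D_i^-V(x)$. Lemma 3 then gives $\Pi=P^{j+1}(x)+O(r)$. By (9) and Lemma 3,
$$
P^j(x)-P^{j+1}(x)=\Delta t\,L_x(x,Q)+\alpha\sum_i|Q_i|\bigl(P^{j+1}(x^i)-P^{j+1}(x)\bigr)=O(r).
$$
Hence $\Pi=P^j(x)+O(r)$, and (12) follows from (4) and (9).

*Step 2: A concave corner keeps the velocity away from zero.* We claim that
$$
h\,m_i(x)\lesssim|Q_i|+h .
$$
Put $k=D_i^-V(x)-D_i^+V(x)$. We may suppose that $k>0$. As a function of $s=q_i$, with the other components equal to those of $Q$, the objective is $\min\{\ell_+(s),\ell_-(s)\}$ up to a constant. Here $\ell_\pm(s)=sD_i^\pm V(x)+L(x,q)$.

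If $Q_i\ge0$, then $Q_i$ minimizes $\ell_+$ on $\mathbb R$. Since $\ell_-(s)=\ell_+(s)+ks$ and $\ell_+''\le C$,
$$
\ell_+(Q_i)\le\ell_-(Q_i-k/C)\le\ell_+(Q_i)+kQ_i-\frac{k^2}{2C}.
$$
Thus $k\le2CQ_i$. The case $Q_i\le0$ is symmetric, and the claim follows.

*Step 3: Dissipation of the second differences.* Let $0\le\beta\le|Q_i|$. Apply (3) at $x\pm he_i$ with $q=Q\pm\beta e_i$, add the two inequalities, and subtract twice the equality at $x$. The perturbation does not reverse the upwind direction. Its transport terms therefore contribute
$$
\beta\bigl(D_i^\varsigma V(x+he_i)-D_i^\varsigma V(x-he_i)\bigr)=\beta\bigl(2(2C_0+1)h-\omega_i\bigr),
$$
where $\varsigma$ is the sign of $Q_i$; both sides vanish if $Q_i=0$. The second difference of $L$ is at most $C(h^2+\beta^2)$. Consequently,
$$
m_i^j(x)\ge\mathbb E\bigl[m_i^{j+1}(X_{j+1})\mid X_j=x\bigr]+\frac{\Delta t}{h^2}\bigl(\beta\omega_i-C\beta^2-Ch^2\bigr).
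$$
The choice $\beta=\min\{|Q_i|,\omega_i/(2C)\}$ gives $\beta\omega_i-C\beta^2\gtrsim g_i:=\min\{|Q_i|\omega_i,\omega_i^2\}$.

Since $Q_i$ and $\omega_i$ are bounded, $(|Q_i|\omega_i)^2\lesssim g_i$. Step 2 and $h\,m_i(x)\le\omega_i$ give $(h\,m_i(x))^2\lesssim g_i+h^2$. Summing over $i$, we obtain
$$
m^j(X_j)\ge\mathbb E_jm^{j+1}(X_{j+1})+\Delta t\Bigl(c\,\frac{r_j^2}{h^2}-C\Bigr). \tag{14}
$$

*Step 4: Moments.* Let $S_j=\sum_{l\ge j}\Delta t\,r_l^2$. Summing (14) gives $\mathbb E_jS_j\lesssim h^2m^j(X_j)\lesssim h$. Therefore
$$
\mathbb ES_n^2\le2\,\mathbb E\sum_{j\ge n}\Delta t\,r_j^2\,\mathbb E_jS_j\lesssim h^2 .
$$
Since $\bar r^2\le TS_n$, both bounds in (13) follow. ∎

### 4.3 Concentration of the Terminal Point

**Lemma 5** (Fourth moment of the terminal point). *Suppose that $\mu=\mu(y,t_n)\ge h$, and put $x=\gamma_y(t_n)$. The optimal chain started at any node $X_n=z$ satisfies*
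$$
\|X_N-y\|_4\lesssim\chi(z)\,(K/\mu)^{1/2},\qquad \chi(z):=1+|z-x|/h .
$$

*Proof.* *Step 1: The bound $V\le v+Ch$.* Let $\gamma$ be an optimal path starting from a node at a grid time. By Assumption 2, the deterministic velocities $q_j=\dot\gamma(t_j)$ define a chain as in Section 2.2. Its position at level $j$ has mean $\gamma(t_j)+O(h)$ and variance $O(h)$. By (3), $V$ is at most the expected cost of this chain. By Taylor's formula and the Lipschitz continuity of $\dot\gamma$, that cost is $v+O(h)$.

*Step 2: A forward value function.* Let $h\le\nu\le T+1$. Let $\varphi\le v(\cdot,t_n)$ be a concave quadratic polynomial with $|\nabla^2\varphi|\lesssim1/\nu$. Define
$$
U_j(z')=\min_{Y(t_j)=z'}\Bigl\{-\varphi(Y(t_n))+\int_{t_n}^{t_j}L(Y,\dot Y)\,ds\Bigr\},\qquad \nu_j=\nu+t_j-t_n .
$$
Then $U_n=-\varphi$, and concatenation of paths gives $U_j+v(\cdot,t_j)\ge0$.

Add $(\nu+s-t_n)\zeta/\nu_j$ to a minimizing path $Y(s)$. This shows that for each $z'$ there is a vector $u$ with
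$$
U_j(z'+\zeta)\le U_j(z')+u\cdot\zeta+C|\zeta|^2/\nu_j\qquad\text{for all }\zeta. \tag{15}
$$
Appending a segment to a minimizing path gives
$$
U_{j+1}(X_j+\Delta t\,Q_j)\le U_j(X_j)+\Delta t\,L(X_j,Q_j)+C\Delta t^2 .
$$
Put $a_j=h\Delta t/\nu_{j+1}$, so that $a_j\lesssim h$ and $\sum_ja_j\lesssim K$. Using (15) at level $j+1$ with $\zeta=M_j$, together with (4), we find
$$
\mathbb E_j(U_{j+1}+V^{j+1})(X_{j+1})\le(U_j+V^j)(X_j)+Ca_j . \tag{16}
$$

*Step 3: The bound $V\ge v-CK$.* For any level $n$ and node $z$, apply Step 2 with $\nu=h$ and
$$
\varphi(z')=v(z,t_n)-Ch-|z'-z|^2/h .
$$
This polynomial lies below $v(\cdot,t_n)$ because $v$ is Lipschitz. Summing (16) and using $U_N+v_T\ge0$ gives $V^n(z)\ge v(z,t_n)-CK$.

*Step 4: The second moment.* Now take $\nu=\mu$ and the polynomial $\varphi$ of Lemma 1(b). By Step 3, there is $C_2$ such that $G_j=U_j+V^j+C_2K$ is nonnegative at all nodes. Step 1 and Lemma 1 give
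$$
G_n(z)\lesssim K+|z-x|^2/\mu\lesssim\chi(z)^2K,\qquad G_N(X_N)\ge c_1\mu|X_N-y|^2 . \tag{17}
$$

Write $G=G_{j+1}$ and $\epsilon_j=h^2/\nu_{j+1}\le h$. By (10) and (15), the second differences of $G$ along the axes are at most $C\epsilon_j$. Hence, for $e=\pm he_i$ and integers $k\ge1$,
$$
0\le G(z'+ke)\le G(z')+k\bigl(G(z'+e)-G(z')\bigr)+Ck^2\epsilon_j .
$$
Choose $k=1+\lfloor(G(z')/\epsilon_j)^{1/2}\rfloor$ to bound $G(z'+e)-G(z')$ from below. The same bound for $-e$ and the second-difference bound control it from above. Thus
$$
|G(z'+e)-G(z')|\lesssim(\epsilon_jG(z'))^{1/2}+\epsilon_j .
$$
In particular, $G(X_j)\le2G(X_{j+1})+Ch$. Taking $\mathbb E_j$ and using (16) gives $G(X_j)\lesssim G_j(X_j)+h$.

The chain moves with probability at most $F_0\Delta t/h$. The conditional variance of $G(X_{j+1})$ is therefore at most $Ca_j(G_j(X_j)+h)$. Together with (16), this gives
$$
\mathbb E\,G_{j+1}(X_{j+1})^2\le\mathbb E\,G_j(X_j)^2+Ca_j\bigl(\mathbb E\,G_j(X_j)+h\bigr).
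$$
By (16) and (17), $\mathbb E\,G_j(X_j)\lesssim\chi(z)^2K$. Summation yields $\|G_N(X_N)\|_2\lesssim\chi(z)^2K$, and (17) completes the proof. ∎

### 4.4 The Pointwise Estimate

*Proof of Proposition 2.* Differentiability and $\lambda\ge c\mu$ are contained in Lemma 1, which also gives $\nabla v(\gamma_y(t),t)=p_y(t)$.

We first work at a grid time $t_n$ with $\mu=\mu(y,t_n)\ge K$. Let $\lambda$ and $\rho\le1$ be the corresponding quantities, and note that
$$
h\lesssim h/\lambda\lesssim\rho^2\le\rho^{1+\theta}. \tag{18}
$$
The defect at one node involves the costates at its neighbors. We therefore estimate all nodes together through the finite quantity
$$
\epsilon=\sup_{z\in h\mathbb Z^d}\chi(z)^{-4}\,|P^n(z)-p_y(t_n)| .
$$
Fix $z$, write $\chi=\chi(z)$, and start the chain at $X_n=z$. By (11), $h\,m^n(z)\lesssim h+\chi^4\epsilon$. Hence (13) gives
$$
\|\bar r\|_2\lesssim h+\chi^2(h\epsilon)^{1/2}. \tag{19}
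$$
Set
$$
\xi_j=X_j-\gamma_y(t_j),\quad \eta_j=P_j-p_y(t_j),\quad w_j=(\xi_j,\eta_j),\quad W_k=\max_{n\le j\le N}\|w_j\|_k .
$$

*Step 1: The terminal point controls the whole path.* The characteristic satisfies (12) without martingale terms and with error $O(\Delta t^2)$. Subtract the two systems and sum from level $j$ to level $N$. In the equation for $\xi_j$, the sum of the $M_l$ has $L^4$ norm $O(h^{1/2})$ by Rosenthal's inequality. In the equation for $\eta_j$, apply $\mathbb E_j$ to remove the $M_l'$, and use $|\eta_N|\lesssim|\xi_N|$. For $k=2,4$, estimate (13) then gives
$$
\|w_j\|_k\lesssim\|\xi_N\|_k+h^{1/2}+\sum_{l=j}^{N-1}\Delta t\,\|w_l\|_k .
$$
The discrete Gronwall inequality and Lemma 5 yield
$$
W_k\lesssim\|\xi_N\|_k+h^{1/2},\qquad W_2\le W_4\lesssim\chi\rho,\qquad \epsilon\lesssim\rho . \tag{20}
$$

*Step 2: Pairing with the Jacobi fields.* Let $\Phi_j$ be the propagator over $[t_j,t_{j+1}]$ of system (1) linearized along $(\gamma_y,p_y)$. It differs from its Euler approximation by $O(\Delta t^{1+\theta})$. Taylor's formula and $\Delta t^\theta|w_j|\le\Delta t^{1+\theta}+|w_j|^{1+\theta}$ turn (12) into
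$$
w_{j+1}=\Phi_jw_j+(M_j,M_j')+O(\Delta t\,R_j),\qquad R_j=|w_j|^{1+\theta}+r_j . \tag{21}
$$
Write $J_j=J(y,t_j)$ and $Z_j=Z(y,t_j)$, and define
$$
\Psi_j=J_j^\top\eta_j-Z_j^\top\xi_j,\qquad \Xi=|\xi_N|^{1+\theta}+\sum_{j=n}^{N-1}\Delta t\,R_j .
$$
The matrix $\Phi_j$ is symplectic and maps the columns of $(J_j,Z_j)$ to those of $(J_{j+1},Z_{j+1})$. Hence $\mathbb E_j\Psi_{j+1}=\Psi_j+O(\Delta t\,R_j)$. At the terminal level,
$$
\Psi_N=\nabla v_T(X_N)-\nabla v_T(y)-\nabla^2v_T(y)\xi_N=O(|\xi_N|^{1+\theta}).
$$
It follows that
$$
|\Psi_j|\lesssim\mathbb E_j\Xi . \tag{22}
$$
Take $j=n$, and use $|\xi_n|\le\chi h$ and (19). This gives the central estimate
$$
\lambda|\eta_n|\lesssim W_2^{1+\theta}+\chi h+\chi^2(h\epsilon)^{1/2}. \tag{23}
$$

Insert (20), divide by $\chi^4$, and take the supremum over $z$. By Young's inequality, $(h\epsilon)^{1/2}$ can be absorbed at the cost of $Ch/\lambda$. In view of (18), we obtain $\lambda\epsilon\lesssim\rho^{1+\theta}$, and then $(h\epsilon)^{1/2}\lesssim\rho^{1+\theta}$. Since $2+2\theta\le4$, estimates (19) and (20) now give
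$$
\|\Xi\|_2\lesssim W_4^{1+\theta}+\|\bar r\|_2\lesssim\chi^2\rho^{1+\theta}. \tag{24}
$$

*Step 3: An improved bound for the fluctuations.* Put $\lambda_j=\lambda(y,t_j)$. By Lemma 1(c), $\lambda_j\asymp\lambda+t_j-t_n$. Since $\Delta t\lesssim\lambda$, we have $\sum_j\Delta t/\lambda_j^2\lesssim1/\lambda$.

Let $\zeta_j=J_j^{-1}\xi_j$. The symmetry of $J_j^\top Z_j$ gives the decomposition
$$
w_j=(J_j\zeta_j,\,Z_j\zeta_j)+(0,\,J_j^{-\top}\Psi_j).
$$
The block of $\Phi_j$ mapping costates to positions is $O(\Delta t)$. The first component of (21) therefore reads
$$
\zeta_{j+1}=\zeta_j+J_{j+1}^{-1}M_j+\frac{\Delta t}{\lambda_{j+1}}\,O\Bigl(\frac{|\Psi_j|}{\lambda_j}+R_j\Bigr).
$$
The martingale terms are orthogonal, and their total variance is $O(h/\lambda)$. Moreover, $\zeta_N=\xi_N$, $|\zeta_n|\le\chi h/\lambda$, and $\|\Psi_j\|_2\lesssim\|\Xi\|_2$ by (22). Summing, and using (20) and (24), we find
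$$
W_2\lesssim(h/\lambda)^{1/2}+\chi^2\rho^{1+\theta}/\lambda .
$$
Insert this into (23) and absorb $(h\epsilon)^{1/2}$ as before. Since $h/\lambda\lesssim1$, the result is
$$
\lambda\epsilon\lesssim(h/\lambda)^{(1+\theta)/2}+(\rho^{1+\theta}/\lambda)^{1+\theta}. \tag{25}
$$

*Step 4: Difference quotients and controls.* Let $\mu(y,t)\ge2K$, and let $t_n\le t$ be the grid time used in the extension. For small $h$, the values of $\mu$ and $\lambda$ at $t_n$ are within a factor of two of those at $t$. The node $z$ whose cell contains $\gamma_y(t)$ has $\chi(z)\le C$, and so do its neighbors. By (11),
$$
|D^\pm V^n(z)-p_y(t)|\lesssim\epsilon+h .
$$
As in Step 1 of Lemma 4, every discrete minimizer has the form $A^n(z)=a^*(z,\Pi)$, with $\Pi_i$ between $D_i^+V^n(z)$ and $D_i^-V^n(z)$. Since $a^*$ is locally Lipschitz, $\mathcal E_h(\gamma_y(t),t)\lesssim\epsilon+h$. Now (7) follows from (20) and (25). ∎

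### 4.5 Integration of the Error

*Proof of Theorem 1.* *Step 1: Characteristic coordinates.* At time $t$, the points $\gamma_y(t)$ with $\tau(y)\le t$ cover $\Omega$. Since $J$ is bounded, $|\det J|\lesssim\lambda$. The area formula and Fubini's theorem give
$$
\int_0^T\!\!\int_\Omega\mathcal E_h\,dx\,dt\lesssim\int_\Omega\int_{\max\{\tau(y),0\}}^T\lambda(y,t)\,\mathcal E_h(\gamma_y(t),t)\,dt\,dy .
$$
We bound the inner integral for each $y$, using $\mu$ as the variable. The range $\mu<2K$ contributes $O(K)$. For $\mu\ge2K$, put $\omega=\rho^\theta/\lambda$. By (7) and $\lambda\gtrsim\mu$,
$$
\lambda\,\mathcal E_h\lesssim(h/\mu)^{(1+\theta)/2}+\rho^{1+\theta}\min\{\omega^{-1},\omega^{1+\theta}\}. \tag{26}
$$
The first term has integral $O(\mathcal R_\theta(h))$ over $[2K,T+1]$.

*Step 2: The second term for $\theta<1$.* Choose $\varepsilon\in(0,1)$ with $\frac12(1+\theta+\varepsilon\theta)+\varepsilon<1$. The minimum in (26) is at most $\omega^\varepsilon\lesssim(\rho^\theta/\mu)^\varepsilon$. The integral of the second term is therefore $O(K^{(1+\theta+\varepsilon\theta)/2})$, which is $O(h^{(1+\theta)/2})$.

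*Step 3: The second term for $\theta=1$.* By Lemma 1(c),
$$
\omega\asymp\bar\omega(\mu):=\frac{(K/\mu)^{1/2}}{\lambda(y,\tau(y))+\mu},\qquad \frac{d\log\bar\omega}{d\log\mu}\le-\frac12 .
$$
The integral of the second term is thus bounded by a constant times
$$
K\int\min\{\bar\omega^{-1},\bar\omega^2\}\frac{d\mu}{\mu}\le2K\int_0^\infty\min\{s^{-1},s^2\}\frac{ds}{s}=3K .
$$
This proves (5).

*Step 4: A fixed time.* By Lemma 2, $\mu$ is an almost everywhere defined positive function of $x$, and $|\{\mu<\delta\}|\lesssim\delta$. Let $\mu_*=K^{\theta/(2+\theta)}$.

For $\mu\le\mu_*$ we use $\mathcal E_h\lesssim\rho$, which also holds for $\mu<2K$ because $\mathcal E_h$ is bounded. For $\mu\ge\mu_*$ we have $\rho^\theta\le\mu$, so (7) gives $\mathcal E_h\lesssim\rho^{1+\theta}/\mu$. Summing over dyadic values $\delta$ of $\mu$, we obtain
$$
\int_\Omega\mathcal E_h\,dx\lesssim\sum_{\delta\le\mu_*}(K\delta)^{1/2}+\sum_{\delta\ge\mu_*}(K/\delta)^{(1+\theta)/2}\lesssim K^{\frac{1+\theta}{2+\theta}} .\qquad∎
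$$

## 5 Examples

### 5.1 An Oscillatory Example near Focusing

*Proof of Theorem 2.* Here $H(p)=p-p^2/2$ and $a^*(p)=1-p$. Fix a smooth periodic function $\phi$ with $|\phi'|\le1/4$ and $\phi''\ge-1$, such that $\phi''=-1$ on an interval $I$. Let $\mathcal B$ consist of the functions
$$
v_T(y)=(1-2\varepsilon)\phi(y)-\varepsilon\ell^2\cos(y/\ell),\qquad \varepsilon=\ell^\theta,
$$
where $\ell^{-1}\in\pi\mathbb N$ is sufficiently large. This set is bounded in $C^{2,\theta}$, and $u:=v_T'$ satisfies $|u|\le1/2$.

The update in (2) is nonexpansive in the maximum norm and commutes with translations. Hence $|D^\pm V|\le1/2$. The unconstrained discrete minimizer is then $1-D^+V\in[1/2,3/2]$, and the exact controls $1-u(y)$ lie in the same interval. Assumption 2 therefore holds with $F_0=2$, and
$$
|A_h-a^*(\partial_xv)|=|D^+V_h-\partial_xv| .
$$

*Step 1: An expansion of the value.* Put $\delta=t+\varepsilon$. The characteristics are $\gamma_y(t)=y-(1-t)(1-u(y))$, and
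$$
J=1+(1-t)u'(y)\ge t+(1-t)\varepsilon\ge\delta/2 .
$$
Thus $v$ is smooth on $\Omega\times[0,1]$, with $\partial_xv=u(y)$ and $\partial_{xx}v=u'(y)/J$ at $x=\gamma_y(t)$. Define
$$
w(\gamma_y(t),t)=\tfrac14\bigl(1-u(y)^2\bigr)\log J(y,t).
$$
With $a=1-\partial_xv$, this function satisfies
$$
\partial_tw+a\,\partial_xw=-\tfrac14a(2-a)\,\partial_{xx}v,\qquad w(\cdot,1)=0 . \tag{27}
$$
We have $|u'|\lesssim1$, $|u''|\lesssim\varepsilon/\ell$, and $|u'''|\lesssim\varepsilon/\ell^2$. In the variables $(y,t)$, the derivatives in $x$ and $t$ become $J^{-1}\partial_y$ and $\partial_t-aJ^{-1}\partial_y$. Using $\ell\le\varepsilon\le\delta$ and $|\log J|\lesssim1/\delta$, we obtain for the space-time derivatives
$$
|\nabla^2v|\lesssim\frac1\delta,\qquad |\nabla w|\lesssim\frac{\varepsilon}{\ell\delta^2},\qquad |\nabla^3v|+|\nabla^2w|\lesssim\frac{\varepsilon}{\ell^2\delta^3}. \tag{28}
$$

Consider times for which
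$$
h\le c_0\ell^2\delta, \tag{29}
$$
where $c_0$ is a small constant. This condition persists at later times. By (28), $W=v+hw$ satisfies $|D^+W|\le1$, so the scheme maps $W$ to $W+\Delta t\,H(D^+W)$.

Expand the residual $(W(t-\Delta t)-W(t))/\Delta t-H(D^+W(t))$. Since $\partial_{tt}v=a^2\partial_{xx}v$ and $\Delta t=h/2$, the terms of order $h$ cancel by (27). The remainder is bounded by
$$
Ch^2\sup\bigl(|\nabla^3v|+|\nabla^2w|+|\nabla^2v|^2+|\nabla w|^2\bigr)\lesssim\frac{h^2\varepsilon}{\ell^2\delta^3},
$$
where the supremum is over the time step. Nonexpansiveness and summation from $t=1$ give, at grid points satisfying (29),
$$
|V-v-hw|\lesssim\frac{h^2\varepsilon}{\ell^2\delta^2}\le c_0\frac{h\varepsilon}{\delta}. \tag{30}
$$

*Step 2: Oscillation of the error.* Let $t\le3/4$ be a grid time satisfying (29). On $I$ we have $J=t+(1-t)\varepsilon(2+\cos(y/\ell))$. Between consecutive points $y_k=k\pi\ell\in I$, the function $w$ therefore changes by at least $c\varepsilon/\delta-C\ell\log(3/\delta)$.

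Replace $\gamma_{y_k}(t)$ by the nearest node. This preserves the order of the points and changes $w$ by $O(c_0\varepsilon/\delta)$, by (28). The number of points is comparable to $1/\ell$. For small $c_0$, estimate (30) gives
$$
\sum_xh\,|D^+(V-v)(x,t)|\ge c\,\frac{h\varepsilon}{\ell\delta}-Ch\log\frac3\delta ,
$$
where the sum is over one period.

The total variation of $\partial_xv(\cdot,t)$ equals that of $u$ and is bounded. Hence $\partial_xv$ is uniformly Lipschitz in $L^1(\Omega)$ under shifts in $x$ and $t$. After decreasing $c_0$, we conclude that every $t\le3/4$ satisfying (29) has
$$
\|D^+V_h(\cdot,t)-\partial_xv(\cdot,t)\|_{L^1(\Omega)}\ge c\,\frac{h\,\ell^{\theta-1}}{t+\ell^\theta}-Ch\log\frac{3}{t+\ell^\theta}. \tag{31}
$$

*Step 3: Choice of the wavelength.* In each case, the constant in the choice of $\ell$ is taken large enough for (29).

- For $\theta<1$, take $\ell\asymp h^{1/2}$ and integrate (31) over $[1/2,3/4]$. This gives $ch^{(1+\theta)/2}$.
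- For $\theta=1$, take $\ell\asymp h^{1/3}$ and integrate over $[0,3/4]$. This gives $ch|\log h|$.
- For the bound at $t=0$, take $\ell\asymp h^{1/(2+\theta)}$. This gives $ch^{(1+\theta)/(2+\theta)}$. ∎

### 5.2 The Godunov Scheme

*Proof of Corollary 1.* We may suppose that $u_0$ is not constant. Modify $F$ outside the range of $u_0$ by extending $F''$ with constants. Let $\bar u$ be the mean of $u_0$, and let $F^*$ be the Legendre transform of $F$. Choose
$$
f(x,a)=a,\qquad g(x,a)=F^*(-a)+\bar ua,\qquad v_T'=u_0-\bar u,
$$
and $E=[-F_0,F_0]$ with $F_0=\max|F'(u_0)|$. Then Assumption 1 holds and $H(p)=-F(\bar u+p)$. By the Lax–Oleinik formula, $u(x,t)=\bar u+\partial_xv(x,T-t)$.

Let $u_*$ minimize $F$, and put $u^\pm=\bar u+D^\pm V$. Minimizing separately over $q\ge0$ and $q\le0$ gives
$$
-\min_{q\in\mathbb R}\widehat H[V](x,q)=\max\bigl\{F(\max\{u^-,u_*\}),\,F(\min\{u^+,u_*\})\bigr\}.
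$$
This is the Godunov flux. For the unconstrained scheme, the values $\bar u+D^+V^{N-n}$ are therefore the Godunov cell values at step $n$.

Under the stated CFL condition the Godunov scheme is monotone, so these values stay in the range of $u_0$. The minimizers belong to $\{0,-F'(u^+),-F'(u^-)\}\subset E$, and the exact controls $-F'(u_0(y))$ also lie in $E$. Thus Assumption 2 holds and Theorem 1 applies.

On the two halves of each Godunov cell, $u_h-\bar u$ equals $D^+V_h$ and $D^-V_h$, respectively, up to a shift by one time step. This shift costs $O(h)$ because $u$ is Lipschitz in time with values in $L^1(\Omega)$. ∎

## 6 Conclusion

For fully actuated control-affine problems with a uniformly convex control cost and an inactive constraint, the accuracy of the upwind feedback is controlled by the regularity of the data, whatever the structure of the shocks. For $C^{2,1}$ data the space-time $L^1$ error is $O(h|\log h|)$ in every dimension. For $C^{2,\theta}$ data with $\theta<1$ it is $O(h^{(1+\theta)/2})$. Both bounds are optimal on bounded sets of data.

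The proof uses the freedom to perturb the velocity in every direction. It does not cover underactuated systems, active constraints, or nonsmooth control costs, which the qualitative one-dimensional results of [11] allow. We also do not know whether the logarithm in the fixed-time estimate (6) is necessary.

## Appendix A Standard Results Used in the Analysis

**Calculus of variations** [2, Chapter 6]. Under Assumption 1, minimizers of $I_t$ with a prescribed initial point exist and are of class $C^2$. Together with $p=-L_q(Y,\dot Y)$, they solve the differential equations in (1), and $p(T)$ is the gradient of the terminal cost at $Y(T)$. The same holds for any $C^1$ terminal cost for which the functional is coercive. The function $v$ is continuous and satisfies the dynamic programming principle.

**Area formula** [8, Section 3.3]. If $\Phi:\Omega\to\Omega$ is $C^1$, $G$ is closed, and $u\ge0$ is Borel, then
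$$
\int_{\Phi(G)}u\,dx\le\int_G(u\circ\Phi)\,|\det\nabla\Phi|\,dy .
$$
Equality holds if $\Phi$ is injective on $G$.

**Rosenthal's inequality** [10, Theorem 2.12]. Martingale differences satisfy
$$
\mathbb E\Bigl|\sum_jM_j\Bigr|^4\le C\,\mathbb E\Bigl(\sum_j\mathbb E_j|M_j|^2\Bigr)^2+C\sum_j\mathbb E|M_j|^4 .
$$
For the increments in (4), the right-hand side is $O(h^2)$.

## Appendix B Auxiliary Verifications and Proofs

### B.1 Proof of Proposition 1

Assumption 1 implies $c|q|^2-C\le L\le C(1+|q|^2)$ and $|L_x|\le C(1+|q|^2)$. In this proof the constants do not depend on $E$ or $F_0$. The exact optimal controls are bounded because $\dot\gamma_y$ is.

For the scheme, suppose that the constraint is inactive at all levels above $n$. Then (3) and (4) hold for the steps from level $n$ onward. The choice $q=0$ gives $V^n\le C$. By (4) and coercivity, $\mathbb E\sum_{j\ge n}\Delta t\,|Q_j|^2\le C$. Translate the optimal chain by $z\in h\mathbb Z^d$ and use (3) along it. This gives
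$$
V^n(x+z)-V^n(x)\le|z|\Bigl(\|\nabla v_T\|_\infty+C\,\mathbb E\sum_{j\ge n}\Delta t\,(1+|Q_j|^2)\Bigr)\le C|z| .
$$
Comparison with $q=0$ now shows that all minimizers of $\widehat H[V^n](x,\cdot)$ on $\mathbb R^d$ lie in a fixed ball. If $R_*$ is large, the corresponding controls belong to $E$. The constraint is then inactive at level $n$, and backward induction completes the proof. ∎

### B.2 Modification of the Lagrangian

Choose $R>F_0$ larger than all $|\dot\gamma_y|$. Let $\psi(q)\in[0,1]$ be smooth, equal to one for $|q|\le R+1$ and to zero for $|q|\ge R+2$. Let $k$ be a smooth convex function that vanishes on $[0,R^2]$ and has slope one on $[(R+1)^2,\infty)$. Put
$$
\widetilde L(x,q)=\psi(q)L(x,q)+\Lambda\,k(|q|^2).
$$
For large $\Lambda$, this function is uniformly convex in $q$ and satisfies $\widetilde L\ge L$, with equality for $|q|\le R$. All continuous and discrete optimal velocities lie in $\{|q|<R\}$. Hence $v$, the characteristics, $\tau$, (3), and (4) are unchanged.

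For $|q|\ge R+2$, the function $\widetilde L$ is a quadratic polynomial independent of $x$. Its Hamiltonian $\widetilde H$ has the same property for large $|p|$. By the implicit function theorem, $\widetilde H_p$ and $\widetilde H_x=\widetilde L_x(x,\widetilde H_p)$ are locally $C^{1,\theta}$, and $\widetilde H_{pp}=-\widetilde L_{qq}^{-1}$. This gives the global bounds assumed in Section 4.
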